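\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theo}{{\sc Theorem}}[section]
\newtheorem{maintheo}{{\sc Theorem}}
\newtheorem{mainprop}{{\sc Proposition}}
\newtheorem{lem}[theo]{{\sc Lemma}}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\hcal}{\mathcal{H}}
\newcommand{\acal}{\mathcal{A}}
\newcommand{\dcal}{\mathcal{D}}
\newcommand{\ecal}{\mathcal{E}}
\newcommand{\scal}{\mathcal{S}}
\newcommand{\tcal}{\mathcal{T}}
\newcommand{\wcal}{\mathcal{W}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\msc}{\mu_{\mathrm{sc}}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\epsilon}{\varepsilon}
\allowdisplaybreaks

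\title[Wigner induced spherical harmonics without higher moments]{Quantum ergodicity and random wave behavior of Wigner induced spherical harmonics without higher moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study spherical harmonics whose coefficients form an eigenvector of a Hermitian matrix with independent centered entries. We assume only that the squares of the normalized entries are uniformly integrable, that the variance profile is stochastic, and that the second moments satisfy a spectral gap condition. Almost surely, every sequence of such harmonics whose eigenvalues approach $[-2,2]$ equidistributes in phase space, converges locally to Berry's random wave, and obeys the Nazarov--Sodin law for the nodal domains of its real part. (For real matrices the last two statements use a real basis.) If the entries are dominated by a variable with six moments, no eigenvector has to be excluded. For the standard basis, independent matrices and a common law of the normalized moduli, the sixth moment is also necessary for quantum unique ergodicity. The main tool is an exponential concentration inequality for Lipschitz functions of all approximate eigenvectors, which holds if and only if the gap condition does.
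\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A sequence $\phi_j$ of $L^2$-normalized Laplace eigenfunctions on a compact Riemannian manifold $M$ equidistributes in phase space if
\begin{equation}\label{eqn:equi}
\langle A\phi_j,\phi_j\rangle\to\omega(A):=\int_{S^*M}\sigma_A\,d\mu_L\quad\text{for all }A\in\Psi^0(M).
\end{equation}
Here $\sigma_A$ is the principal symbol and $\mu_L$ is the Liouville probability measure. An eigenbasis is quantum ergodic if \eqref{eqn:equi} holds along a subsequence of density one, and quantum uniquely ergodic (QUE) if it holds along the whole sequence. Ergodicity of the geodesic flow implies quantum ergodicity \cite{Sh,Z87,CdV}. For chaotic flows Berry \cite{Be} predicted much more, namely that eigenfunctions look like a Gaussian field at the scale of the wavelength.

The standard spherical harmonics on $S^2$ have none of these properties. However, the space $\hcal_N$ of harmonics of degree $N$ has dimension $n=2N+1$, so there are many other eigenbases. A Haar distributed one is almost surely quantum ergodic \cite{Z92}, and even QUE \cite{V}. Nazarov and Sodin \cite{NS1} showed that a uniformly random real element of $\hcal_N$ has $(a_{\mathrm{NS}}+o(1))N^2$ nodal domains, where $a_{\mathrm{NS}}>0$ is a constant.

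Chang \cite{C} replaced Haar measure by the law of the eigenvectors $u_{N,k}$ of an $n\times n$ generalized Wigner matrix $H_N$. Given an orthonormal basis $(Y_N^\alpha)_{|\alpha|\le N}$ of $\hcal_N$, put
\[
\psi_v:=\sum_{\alpha=-N}^N v(\alpha)Y_N^\alpha,\qquad \psi_{N,k}:=\psi_{u_{N,k}}.
\]
He considered the standard basis and independent matrices whose entries have all moments and variances of order $1/n$. His main theorem says that the Ces\`aro means in $N$ of
\[
\mathcal V_N(A):=\frac1n\sum_k|\langle A\psi_{N,k},\psi_{N,k}\rangle-\omega(A)|^2
\]
tend to zero almost surely, where $k$ runs over a set of density one. Under such moment assumptions QUE now follows from later work on eigenstate thermalization, recalled in Section~\ref{sec:rmt}. Our aim is to go beyond that work in three ways. We assume no moment above the second, we treat nonlinear quantities such as the number of nodal domains, and we find the exact moment condition for QUE.

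Let $\F$ be $\R$ or $\CC$. Throughout, $H=(h_{ij})$ denotes a member of a sequence of self-adjoint $n\times n$ matrices over $\F$ whose entries $h_{ij}$, $i\le j$, are independent and centered. Write $s_{ij}=\E|h_{ij}|^2$. Our hypotheses are the following.
\begin{itemize}
\item[(W1)] $\sum_j s_{ij}=1$ for every $i$.
\item[(W2)] The family of all the variables $n|h_{ij}|^2$ is uniformly integrable. In particular, $s_{ij}\le C_0/n$ for some $C_0\ge1$.
\item[(W3)] There is $\kappa>0$ such that, for large $n$, the matrix $(s_{ij}-1/n)$ has operator norm at most $1-\kappa$. If $\F=\CC$, the same is required of the matrix $(\E h_{ij}^2)$.
\end{itemize}
By the Schur test, (W3) holds if $s_{ij}\ge c/n$ and, in the complex case, the covariance matrix of $(\Re h_{ij},\Im h_{ij})$ is at least $c/n$ for $i\neq j$. The ensembles of \cite{C} are therefore included. Condition (W3) also allows most entries to vanish, as in a periodic band matrix of width $cn$.

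We work with approximate eigenvectors. Let $\mathbb S$ be the unit sphere of $\F^n$ and set
\[
Q_\delta(H):=\{v\in\mathbb S:\ |(H-E)v|\le\delta\text{ for some }E\in[-2,2]\}.
\]
A \emph{Wigner induced sequence} is a sequence $\psi_N=\psi_{v_N}$, indexed by an infinite set of degrees, with $v_N\in Q_{\delta_N}(H_N)$ for some $\delta_N\to0$. It may be chosen after the matrices have been sampled. Any sequence $\psi_{N,k_N}$ whose eigenvalues are at distance $o(1)$ from $[-2,2]$ is an example.

To describe local limits, let $o$ be the north pole. For $\psi\in\hcal_N$ and $g\in SO(3)$ define
\[
\psi^g(y):=\sqrt{4\pi}\,\psi\big(g\exp_o(y/N)\big),\qquad y\in\R^2 .
\]
Berry's random wave $\bb$ is the centered Gaussian field on $\R^2$ with $\E\,\bb(y)\overline{\bb(y')}=J_0(|y-y'|)$. It is real if $\F=\R$ and circularly symmetric if $\F=\CC$. We use the formulation of Berry's conjecture by local weak limits from \cite{ABL,I}.

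\begin{maintheo}\label{theo:sphere}
Let the matrices $H_N$ satisfy \textup{(W1)--(W3)}, with arbitrary dependence between different $N$. Fix any orthonormal bases $(Y_N^\alpha)$. If $\F=\R$, assume in \textup{(b)} and \textup{(c)} that they are real valued. Almost surely, every Wigner induced sequence $\psi_N$ has the following properties.
\begin{itemize}
\item[(a)] $\langle A\psi_N,\psi_N\rangle\to\omega(A)$ for every $A\in\Psi^0(S^2)$.
\item[(b)] If $g$ is drawn from any fixed probability density on $SO(3)$, then $\psi_N^g$ converges in law to $\bb$ in $C^\infty(\R^2)$.
\item[(c)] The function $\Re\psi_N$ has $(a_{\mathrm{NS}}+o(1))N^2$ nodal domains.
\end{itemize}
Moreover, almost surely $\mathcal V_N(A)\to0$ for every $A$, with the sum taken over all $k$.
\end{maintheo}

The only basis elements not covered by Theorem~\ref{theo:sphere} are those whose eigenvalues stay away from $[-2,2]$. The sixth moment governs whether they occur.

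\begin{maintheo}\label{theo:six}
Keep the setting of Theorem~\ref{theo:sphere}, and let $\zeta\ge0$ be a random variable.
\begin{itemize}
\item[(i)] Suppose that $\E\zeta^6<\infty$ and that $\zeta$ stochastically dominates every $\sqrt n|h_{ij}|$. Then almost surely every sequence $\psi_{N,k_N}$ is Wigner induced, so Theorem~\ref{theo:sphere} applies to it. In particular the basis $\{\psi_{N,k}\}$ is QUE.
\item[(ii)] Suppose that $\E\zeta^6=\infty$ and that every $|h_{ij}|$ has the law of $\sqrt{s_{ij}}\,\zeta$. If the $H_N$ are independent and the $Y_N^\alpha$ are the standard spherical harmonics, then almost surely $\{\psi_{N,k}\}$ is not QUE.
\end{itemize}
\end{maintheo}

Theorem~\ref{theo:sphere} is deduced from a statement about matrices. For a function $F$ on $\mathbb S$, let $\bar F$ be its mean with respect to the uniform measure.

\begin{maintheo}\label{theo:conc}
Assume \textup{(W1)} and \textup{(W2)}. Then \textup{(W3)} is equivalent to the following property. For every $\epsilon>0$ there are $\delta,c,n_0>0$ such that, for all $n\ge n_0$ and every $1$-Lipschitz function $F\colon\mathbb S\to\R$,
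\[
\P\Big(\sup_{v\in Q_\delta(H)}|F(v)-\bar F|>\epsilon\Big)\le e^{-cn}.
\]
\end{maintheo}

Let us comment on these statements. The order $n$ of the exponent is optimal, as one sees from $F(v)=|v_1|$ in the Gaussian unitary ensemble. We obtain it although the entries may have no moment above the second. On the other hand, we prove no rate of convergence in Theorem~\ref{theo:sphere}, so we do not supersede the rates known for quadratic observables under high moment assumptions.

The proof of Theorem~\ref{theo:conc} is a first moment argument. We weigh the volume of a set of atypical vectors against the probability that one of them nearly solves $Hv=Ev$. This is a smoothed Kac--Rice computation in the spirit of \cite{ABC}, and it is also inspired by the entropy argument of Backhausz and Szegedy \cite{BS} for almost eigenvectors of random regular graphs. With a variance profile, that probability depends on how the mass of $v$ is distributed. The central step, Lemma~\ref{lem:ineq}, shows that an uneven distribution always loses more in volume than it gains in probability, for all $|E|\le2$.

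Section~\ref{sec:rmt} discusses related results and states those that we use. Section~\ref{sec:bounded} proves Proposition~\ref{prop:bounded}, the concentration inequality for bounded entries. The three theorems are proved in Section~\ref{sec:main}.

\subsection{Eigenstate thermalization and random matrix input}\label{sec:rmt}

The argument of \cite{C} rests on the asymptotic normality of eigenvector entries proved by Bourgade and Yau \cite{BY}. Cipolloni, Erd\H os and Schr\"oder \cite{CES} later showed that all eigenvectors of a Wigner matrix satisfy $\langle Au,u\rangle=n^{-1}\tr A+O(n^{-1/2+\epsilon}\|A\|)$ with probability $1-O(n^{-D})$. Variance profiles were treated in \cite{ADXY,ER} and correlated entries in \cite{EHR}. These works assume moments of high order. Henheik and Knowles \cite{HK} obtain the optimal rate for permutation invariant ensembles with optimal isotropic delocalization. All of these results concern quadratic observables.

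For nonlinear observables, Benigni and Lopatto \cite{BL} prove joint normality of finitely many eigenvector projections, and of up to $n^{1/4-\epsilon}$ entries of one eigenvector when the matrix entries are smooth. With $2+\epsilon$ moments, Aggarwal \cite{Ag} proves delocalization in the bulk. For spherical harmonics with i.i.d.\ non-Gaussian coefficients, the expected number of nodal domains was found by Sartori \cite{Sa}.

Our proofs use none of the results just mentioned. We need the following two coarser facts. Let $\msc$ be the semicircle law on $[-2,2]$.

\begin{theo}[{\cite[Theorem 2.6 and (2.4)]{BBK}}]\label{theo:norm}
Let $W$ be Hermitian, with independent centered entries on and above the diagonal. Suppose that $\E|w_{ij}|^2=O(1/n)$, that $\sum_j\E|w_{ij}|^2\le\theta^2$ for a fixed $\theta>0$, and that $|w_{ij}|\le b_n=O(n^{-1/20})$. Then for each $s>0$ and large $n$,
\[
\P(\|W\|>2\theta+s)\le2\exp(-cs^2/b_n^2).
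\]
\end{theo}

Call $H$ \emph{$K$-bounded} if it satisfies (W1), $|h_{ij}|\le K/\sqrt n$ and $s_{ij}\ge1/(Kn)$.

\begin{theo}[{a consequence of \cite[Theorem 2.12]{BEKYY}}]\label{theo:iso}
If $H$ is $K$-bounded, its spectral measure at a deterministic unit vector $b$ converges weakly in probability to $\msc$, uniformly in $b$.
\end{theo}

We also use four classical inequalities.
\begin{itemize}
\item (L\'evy) There is $c_*\in(0,1]$ such that, for $1$-Lipschitz $F$ on the unit sphere of $\R^d$, the set $\{|F-\bar F|\ge\epsilon/2\}$ has measure at most $2e^{-c_*\epsilon^2d}$.
\item (Talagrand \cite{T}) A convex $1$-Lipschitz function of independent variables of modulus at most $b$ differs from its median by more than $s$ with probability at most $4e^{-cs^2/b^2}$.
\item (Hansen \cite{Ha}) If $m\ge0$ is operator monotone on $[0,\infty)$, $A\ge0$ and $\|T\|\le1$, then $T^*m(A)T\le m(T^*AT)$.
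\item (Lata\l a \cite{La}) An $n\times n$ matrix with independent centered entries $x_{ij}$ of bounded variance has expected norm at most $C\sqrt n+C(\sum\E|x_{ij}|^4)^{1/4}$.
\end{itemize}
Finally, put $f_{E,\eta}(x)=((x-E)^2+\eta^2)^{-1}$. For $|E|\le2$ and $0<\eta\le1$, the explicit Stieltjes transform of $\msc$ gives
\begin{equation}\label{eqn:sc}
\frac{c}{\sqrt\eta}\le\int f_{E,\eta}\,d\msc\le\frac1\eta,\qquad
-\frac12\int\log f_{E,\eta}\,d\msc\le\frac{E^2}4-\frac12+\eta .
\end{equation}

\section{Bounded case}\label{sec:bounded}

An event is \emph{exponentially likely} if it fails with probability at most $e^{-c'n}$ for all $n\ge n_0$. The numbers $c',n_0>0$ may depend on the ensemble and on fixed parameters, but not on the test function $F$ or on test vectors and subspaces. In this section, constants denoted $C,c$ depend only on $C_0$ and $\kappa$.

\begin{mainprop}\label{prop:bounded}
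For every $\epsilon\in(0,1)$ there is $\delta=\delta(\epsilon,C_0,\kappa)>0$ with the following property. Let $K$ be arbitrary, and let $H$ be $K$-bounded and satisfy $s_{ij}\le C_0/n$ and \textup{(W3)}. Then for every $1$-Lipschitz $F$ it is exponentially likely that $|F-\bar F|\le\epsilon$ on $Q_\delta(H)$.
\end{mainprop}

It will be essential in Section~\ref{sec:main} that $\delta$ does not depend on $K$. The proof requires three lemmas.

\begin{lem}\label{lem:spectral}
Given a continuous $f\colon\R\to\R$ and $\theta,K>0$, there is $\gamma=\gamma(f,\theta,K)>0$ such that the following holds. Let $H$ be $K$-bounded and let $V$ be a deterministic subspace of dimension at most $\gamma n$. Then it is exponentially likely that $\|H\|\le3$ and that
\begin{equation}\label{eqn:spectral}
\Big|\langle f(H)b,b\rangle-\int f\,d\msc\Big|\le\theta
\end{equation}
for all unit vectors $b$ that lie in $V$ or have at most $\gamma n$ nonzero coordinates. On this event $|n^{-1}\tr f(H)-\int f\,d\msc|\le\theta$.
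\end{lem}

\begin{proof}
The norm bound follows from Theorem~\ref{theo:norm}. Fix a unit vector $b$ and $\lambda\ge4$. Since inversion is operator convex, $H\mapsto\langle(\lambda-H)^{-1}b,b\rangle$ is convex on the ball $\|H\|\le3$, and it is $1$-Lipschitz there. Infimal convolution with the norm extends it to a convex $1$-Lipschitz function of all self-adjoint matrices. Talagrand's inequality applies to the extension, and by Theorem~\ref{theo:iso} its median tends to $\int(\lambda-x)^{-1}d\msc$.

The functions $(\lambda-x)^{-1}$, $\lambda\ge4$, span a dense subspace of $C[-3,3]$. So there is $c_1=c_1(f,\theta,K)>0$ such that, for each $b$ and large $n$, \eqref{eqn:spectral} holds with $\theta/2$ outside an event of probability $e^{-c_1n}$. The unit sphere of a subspace of dimension at most $\gamma n$ has a $\frac14$-net with at most $81^{\gamma n}$ points, and such a net controls a Hermitian form up to a factor $2$. For small $\gamma$ we can therefore take a union bound over $V$ and the $\binom{n}{\lfloor\gamma n\rfloor}$ coordinate subspaces. The last claim follows by averaging over coordinate vectors.
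\end{proof}

We next introduce notation that treats both fields at once. Let $\beta=\dim_\R\F$ and $d=\beta n$. Identify $\F^n$ with $(\R^\beta)^n=\R^d$, with scalar product $\xi\cdot w$. A scalar in $\F$ becomes a real $\beta\times\beta$ matrix, and conjugation becomes transposition.

Let $\acal$ be the algebra of block diagonal matrices $U=(U_i)_{i\le n}$ with real $\beta\times\beta$ blocks. Put
\[
\tau(U)=d^{-1}\tr U,\qquad (U,V)=\tau(U^TV),\qquad \|U\|_p=(\tau|U|^p)^{1/p}.
\]
The \emph{profile} of a vector $w$ is $X_w=(d\,w_iw_i^T)_i\in\acal$. It is positive semidefinite, and $\tau(X_w)=|w|^2$. The second moments of $H$ are encoded by
\begin{equation}\label{eqn:S}
(\scal U)_i=\sum_j\E\,h_{ij}U_jh_{ij}^T,\qquad \tcal U=\scal(U^T).
\end{equation}
Both maps are self-adjoint and fix $I$. The map $\scal$ preserves positivity and $\tau$, and
\begin{equation}\label{eqn:smooth}
\|\scal U\|_\infty\le2C_0\|U\|_1 .
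\end{equation}
When $\F=\CC$, a symmetric block is a map $z\mapsto pz+q\bar z$ with $p\in\R$ and $q\in\CC$. Conjugation by $h$ sends $(p,q)$ to $(|h|^2p,h^2q)$. Hence, for both fields, (W3) says exactly that
\begin{equation}\label{eqn:gap}
\|\scal U\|_2\le(1-\kappa)\|U\|_2\quad\text{whenever }U=U^T,\ \tau(U)=0 .
\end{equation}

We call a map $\scal$ \emph{admissible} if it satisfies \eqref{eqn:gap} and has the form \eqref{eqn:S} for some $\F$-valued variables $h_{ij}$ such that $h_{ji}$ has the law of $\bar h_{ij}$, $\sum_j\E|h_{ij}|^2=1$ and $\E|h_{ij}|^2\le C_0/n$. For $E\in[-2,2]$ and $X,\Theta\in\acal$ with $X\ge0$, define
\[
\ecal_\scal(X,\Theta)=\frac{E^2}4-E\,\tau(\Theta X)+\frac12(\Theta X\Theta^T,\scal X)+\frac12\big(\Theta X,\tcal(\Theta X)\big).
\]
This functional controls the probability that a given vector nearly solves the eigenvalue equation. Below, $G$ is a standard Gaussian vector in $\R^d$, independent of $H$.

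\begin{lem}\label{lem:density}
Fix $t,\Lambda>0$, and let $H$ be as in Proposition~\ref{prop:bounded}. Let $p_w$ be the density of $Z=Hw+\sqrt{t/d}\,G$. Then
\begin{multline*}
p_w(Ew)\le\Big(\frac d{2\pi}\Big)^{d/2}\exp\Big(d\Big[-\frac12\tau\log(\scal X_w+t)\\
+\ecal_\scal(X_w,\Theta)-\frac{E^2}4+2t\Lambda^2+o(1)\Big]\Big),
\end{multline*}
uniformly in $|w|\le2$, $\max_i|w_i|\le n^{-1/2}\log n$ and $\|\Theta\|_\infty\le\Lambda$.
\end{lem}

\begin{proof}
Write $\ell=\log n$ and $Y=\scal X_w$. For $\theta\in\R^d$ we have $\theta\cdot Hw=\sum_{i\le j}L_{ij}(\theta)$, with independent summands
\[
L_{ii}(\theta)=\theta_i^Th_{ii}w_i,\qquad L_{ij}(\theta)=\theta_i^Th_{ij}w_j+\theta_j^Th_{ji}w_i\quad(i<j).
\]
Let $\xi=\Theta w$. Expanding the squares gives
\[
d\Var(\xi\cdot Hw)\le(\Theta X_w\Theta^T,Y)+\big(\Theta X_w,\tcal(\Theta X_w)\big)\le C\Lambda^2 .
\]
The middle expression differs from the left one only in counting the terms $i=j$ twice.

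Tilt the law of $(H,G)$ by $e^{d\,\xi\cdot Z}$, and let $\tilde p$ be the tilted density of $Z$. Since $\xi\cdot w=\tau(\Theta X_w)$,
\[
p_w(Ew)=e^{-dE\tau(\Theta X_w)}\ \E e^{d\,\xi\cdot Z}\ \tilde p(Ew).
\]
The centered variables $dL_{ij}(\xi)$ are uniformly $O(\ell^2/\sqrt n)$. Therefore
\[
\log\E e^{d\,\xi\cdot Z}\le\tfrac12(1+o(1))\,d^2\Var(\xi\cdot Hw)+2dt\Lambda^2 .
\]
It remains to prove that
\begin{equation}\label{eqn:tilted}
\sup\tilde p\le(d/2\pi)^{d/2}\det(Y+t)^{-1/2}e^{o(n)}.
\end{equation}

Under the tilted law $G$ is a shifted Gaussian vector. The entries of $H$ remain independent, and each has density $1+o(1)$ with respect to its original law. By Fourier inversion,
\[
\sup\tilde p\le\Big(\frac d{2\pi}\Big)^{d/2}\int e^{-t|\theta|^2/2}\prod_{i<j}\big|\tilde\E e^{\mathrm i\sqrt dL_{ij}(\theta)}\big|\,\frac{d\theta}{(2\pi)^{d/2}} .
\]
Split the integral according to the set $B=\{i:|\theta_i|>\ell^2\}$. If $i,j\notin B$, then $L=\sqrt dL_{ij}(\theta)$ is uniformly $o(1)$. With an independent copy $L'$ we get
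\[
|\tilde\E e^{\mathrm iL}|^2=\tilde\E\cos(L-L')\le1-(1-o(1))\E L^2 .
\]
Thus the product is at most $\exp(-\frac12\theta\cdot M_B\theta)$, where $M_B\ge0$ is defined by
\[
\theta\cdot M_B\theta=(1-o(1))\,d\sum_{i<j,\ i,j\notin B}\E L_{ij}(\theta)^2
\]
with a prefactor that depends only on $n$ and the fixed parameters.

The off-diagonal blocks of $M_B$ have norm at most $C|w_i||w_j|$, so together they have trace norm $O(\sqrt n)$. For $i\notin B$, the $i$th diagonal block differs from $Y_i$ by at most $o(1)+C|B|\ell^2/n$. For $i\in B$ it vanishes, and $\|Y_i\|\le C$. Hence $M_B-Y$ has trace norm at most $o(n)+C|B|\ell^2$, and
\[
\det(M_B+t)^{-1/2}\le\det(Y+t)^{-1/2}\exp\big(o(n)+C|B|\ell^2/t\big).
\]
Since $M_B$ does not involve the coordinates in $B$, the part of the integral belonging to $B$ is at most $\det(M_B+t)^{-1/2}(2e^{-t\ell^4/2})^{|B|}$. Summing over $B$ produces the factor $(1+2e^{-t\ell^4/2+C\ell^2/t})^n=1+o(1)$. This proves \eqref{eqn:tilted}.
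\end{proof}

Vectors with average profile $X$ occupy a relative volume of about $e^{d\,\tau(\log X)/2}$. The next lemma compares this volume with the bound just obtained. Its proof uses the relative modular operator together with an operator Jensen inequality, a device borrowed from Petz's work on quantum entropies \cite{P}.

\begin{lem}\label{lem:ineq}
For every $\epsilon_1>0$ there are $a>0$ and $\Lambda\ge1$, depending only on $\epsilon_1,C_0,\kappa$, with the following property. Let $\scal$ be admissible and $|E|\le2$. Let $X\in\acal$ be positive definite, with $\tau(X)=1$ and $\|X-I\|_1\ge\epsilon_1$, and put $Y=\scal X$. Then some $\Theta\in\acal$ with $\|\Theta\|_\infty\le\Lambda$ satisfies
\begin{equation}\label{eqn:ineq}
\tfrac12\tau(\log X-\log Y)+\ecal_\scal(X,\Theta)\le-a .
\end{equation}
Moreover, $\Theta_i=\Theta_j$ whenever $(X_i,Y_i)=(X_j,Y_j)$.
\end{lem}

\begin{proof}
Note that $0<Y\le2C_0$ and $\tau(Y)=1$. For symmetric $Z$ with $\tau(Z)=0$, the identity $(1-\scal)^{-1}=1+(1-\scal)^{-1}\scal$ together with \eqref{eqn:smooth} and \eqref{eqn:gap} gives
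\begin{equation}\label{eqn:L1}
\|Z\|_1\le C\|Z-\scal Z\|_1 .
\end{equation}

\emph{Step 1: the volume term.} Write $X=\sum_lx_l\mathsf p_l$ and $Y=\sum_ky_k\mathsf q_k$, each with $d$ mutually orthogonal rank one projections in $\acal$. The matrix $\pi_{kl}=\tr(\mathsf q_k\,\scal\mathsf p_l)$ is doubly stochastic and satisfies $y=\pi x$. Its entries are at most $2C_0/d$, and its norm on vectors of mean zero is at most $1-\kappa$. We have
\[
\Sigma:=\tau(\log Y-\log X)=\frac1d\sum_{k,l}\pi_{kl}\Big(\frac{x_l}{y_k}-1-\log\frac{x_l}{y_k}\Big).
\]
Using $z-1-\log z\ge(\sqrt z-1)^2$ and \eqref{eqn:gap}, we find
\begin{align*}
2C_0\Sigma&\ge\frac1d\sum_{k,l}\pi_{kl}(\sqrt{x_l}-\sqrt{y_k})^2=2-2(\sqrt Y,\scal\sqrt X)\\
&\ge1-\|\scal\sqrt X\|_2^2\ge\kappa\big(1-(\tau\sqrt X)^2\big)\ge\frac\kappa2\|\sqrt X-I\|_2^2 .
\end{align*}
Since $\|X-I\|_1\le2\|\sqrt X-I\|_2$, it follows that $\Sigma\ge c\epsilon_1^2$.

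\emph{Step 2: an operator inequality.} Define a positive operator on the Hilbert space $\acal$ by $\dcal U=YUX^{-1}$. For $U,V\in\acal$,
\begin{align*}
(V,\dcal V)&=\frac1d\sum_{i,j}\E\big\|X_i^{-1/2}V_i^Th_{ij}X_j^{1/2}\big\|_{\mathrm{HS}}^2,\\
(V,\tcal U)&=\frac1d\sum_{i,j}\E\tr\big[(X_i^{-1/2}V_i^Th_{ij}X_j^{1/2})(X_j^{-1/2}U_j^Th_{ij}^TX_i^{1/2})\big].
\end{align*}
By Cauchy--Schwarz, $(V,\tcal U)^2\le(V,\dcal V)(U,\dcal U)$, that is, $\tcal\dcal^{-1}\tcal\le\dcal$. The same computation with $X=I$ gives $\|\tcal\|\le1$.

Consider the following functions of $z>0$, extended continuously to $z=1$:
\[
u(z)=\frac{\log z}{z-1},\quad m(z)=\frac{z\log z-z+1}{z-1-\log z},\quad \phi(z)=(z+1)u(z)-2 .
\]
They satisfy $m>0$, $m(1/z)=1/m(z)$ and $m(1-u)=zu-1$. The logarithmic mean lies between the geometric and arithmetic means, so $u^2\le1/z$ and $\phi\ge0$, with $\phi(z)=0$ only at $z=1$. Partial fractions give
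\[
\frac1{m(z)+z}=\int_0^\infty\frac1{z+s}\,\frac{ds}{(1+s)^2}.
\]
The measure $(1+s)^{-2}ds$ has mass one, so Cauchy--Schwarz yields $\Im(m(z)+z)\ge\Im z$ in the upper half-plane. By Loewner's theorem $m$ is operator monotone. Hansen's inequality now gives
\[
\tcal m(\dcal)^{-1}\tcal=\tcal m(\dcal^{-1})\tcal\le m(\tcal\dcal^{-1}\tcal)\le m(\dcal).
\]
Thus $m(\dcal)^{-1/2}\tcal m(\dcal)^{-1/2}$ is a contraction, and
\begin{equation}\label{eqn:op}
\tcal\le m(\dcal).
\end{equation}

\emph{Step 3: the choice of $\Theta$.} We have $I=\sum\mathsf q_k\mathsf p_l$ and $\dcal(\mathsf q_k\mathsf p_l)=(y_k/x_l)\mathsf q_k\mathsf p_l$. So
\[
\langle f\rangle:=(I,f(\dcal)I)=\sum_{k,l}\tau(\mathsf q_k\mathsf p_l)f(y_k/x_l)
\]
is an average with respect to a probability measure, and $\langle\log z\rangle=\Sigma$. Put $U_*=u(\dcal)I$, $W=U_*-I$, and
\begin{equation}\label{eqn:theta}
\Theta_*=\frac E2U_*X^{-1}=\frac E2\sum_{k,l}\frac{\log y_k-\log x_l}{y_k-x_l}\,\mathsf q_k\mathsf p_l .
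\end{equation}
Let $\Gamma=(W,(m(\dcal)-\tcal)W)$. Since $\tcal I=I$,
\[
(U_*,\tcal U_*)=\langle2u-1+m(u-1)^2\rangle-\Gamma .
\]
Using $m(u-1)^2=(zu-1)(1-u)$, we obtain
\begin{align*}
\ecal_\scal(X,\Theta_*)&=\frac{E^2}8\Big(\big\langle2-4u+zu^2+2u-1+(zu-1)(1-u)\big\rangle-\Gamma\Big)\\
&=\frac{E^2}8\big(\langle(z-1)u\rangle-\Gamma\big)=\frac{E^2}8(\Sigma-\Gamma).
\end{align*}
For $\Theta=\Theta_*$, the left side of \eqref{eqn:ineq} therefore equals
\begin{equation}\label{eqn:identity}
-\frac12\Big(1-\frac{E^2}4\Big)\Sigma-\frac{E^2}8\Gamma\le-\frac12\min(\Sigma,\Gamma).
\end{equation}

We need a lower bound for $\Gamma$. Observe that
\[
(I,(m(\dcal)-\tcal)W)=\langle(m-1)(u-1)\rangle=-\langle\phi\rangle .
\]
By \eqref{eqn:op} and Cauchy--Schwarz, $\langle\phi\rangle^2\le\Gamma(\langle m\rangle-1)$. Both $m$ and $\phi$ grow like $\log z$ at infinity, so $m\le C(1+\phi)$ and
\[
\Gamma\ge c\langle\phi\rangle^2/(1+\langle\phi\rangle).
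\]
Next, $\phi(z)\sim(z-1)^2/6$ near $1$, so $(1-z^{-1/2})_+\le C\phi(z)^{1/2}$ for all $z$. Applying \eqref{eqn:L1} to $Z=X-I$, we get
\begin{align*}
c\epsilon_1^2\le\|X-Y\|_1^2&\le4\|\sqrt X-\sqrt Y\|_2^2\\
&=8\sum_{k,l}\tau(\mathsf q_k\mathsf p_l)\,y_k\big(1-\sqrt{x_l/y_k}\big)\le C\langle\phi\rangle^{1/2}.
\end{align*}
Together with Step 1, this shows that \eqref{eqn:identity} is at most $-2a$ for some $a=a(\epsilon_1,C_0,\kappa)\in(0,1)$.

\emph{Step 4: truncation.} If $\Sigma\ge4$, then $\Theta=0$ satisfies \eqref{eqn:ineq}. Suppose that $\Sigma<4$. Since $\log_+z\le z$,
\[
\frac1d\sum_{k,l}\pi_{kl}|\log x_l-\log y_k|\le\Sigma+2\le6 .
\]
In the normalized $\ell^1$ norm, the vectors $\log y-\pi\log x$ and $\log x-\pi^T\log y$ are thus bounded by $6$, and $(1-\pi\pi^T)\log y$ is bounded by $12$. The proof of \eqref{eqn:L1} applies to $\pi\pi^T$ and shows that $\log y$ is within $C$ of its mean in this norm. At least a fraction $1/(4C_0)$ of the $y_k$ lie in $[\frac12,2C_0]$, so that mean is bounded too. Consequently
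\[
\tau|\log X|\le C,\qquad \log y_k\ge(\pi\log x)_k\ge-C .
\]
In particular $Y\ge c$, and $\|U_*\|_2^2\le\langle1/z\rangle=\tau(Y^{-1}X)\le C$.

Let $\alpha>0$ be small. Obtain $\Theta$ from $\Theta_*$ by erasing the blocks $i$ in which $X_i$ has an eigenvalue below $\alpha$. By \eqref{eqn:theta}, $\|\Theta\|_\infty\le C/\alpha$. The erased blocks form a fraction at most $C/|\log\alpha|$ of all blocks, so
\[
\|\Theta X-\Theta_*X\|_1\le C|\log\alpha|^{-1/2}.
\]
Erasing blocks can only decrease $(\Theta X\Theta^T,Y)$. By \eqref{eqn:smooth}, the other terms of $\ecal_\scal$ change by at most $C|\log\alpha|^{-1/2}$. Choose $\alpha$ so that this is less than $a$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bounded}]
Let $\epsilon_1=c_*\epsilon^2/(8C_0)$, and take $a,\Lambda$ from Lemma~\ref{lem:ineq}. We may assume that $a\le c_*\epsilon^2/2$. Let $\eta>0$ be small, depending only on $\epsilon,C_0,\kappa$, and set
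\[
t=\eta^{3/2},\qquad r=5\eta^{1/4}\le\epsilon/8,\qquad\delta=(\eta/22)^2 .
\]
By covering $[-2,2]$ with finitely many intervals of length $\delta$, we may fix $E$. Call $v\in\mathbb S$ \emph{bad} if $|(H-E)v|\le2\delta$ and $|F(v)-\bar F|>\epsilon$. We must show that it is exponentially likely that there is no bad vector.

Let $R=((H-E)^2+\eta^2)^{1/2}$, regarded as an operator on $\R^d$. By Lemma~\ref{lem:spectral} and \eqref{eqn:sc}, there is $\gamma>0$ such that the following event $\mathcal G$ is exponentially likely:
\[
\|H\|\le3,\qquad\frac1d\tr R^{-2}\le\frac2\eta,\qquad\frac1d\log\det R\le\frac{E^2}4-\frac12+2\eta,
\]
and $\langle f_{E,\delta}(H)b,b\rangle\le2/\delta$ for all unit $b$ with at most $\gamma n$ nonzero coordinates. Put $M^2=16(1/\gamma+24/\eta)$. Let $\wcal$ be the deterministic set of all $w\in\R^d$ such that
\[
\big||w|-1\big|\le r,\quad\max_i|w_i|\le\frac{\log n}{\sqrt n},\quad\|X_w\|_2\le M,\quad\Big|F\Big(\frac w{|w|}\Big)-\bar F\Big|\ge\frac\epsilon2 .
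\]

\emph{Step 1: one bad vector makes $\wcal$ heavy.} Given $H$, let $\mu_H$ be the law of $\sqrt{t/d}\,R^{-1}G$. Suppose that $\mathcal G$ holds and that $v$ is bad. Let $v_0$ be obtained from $v$ by erasing the coordinates of modulus greater than $(\gamma n)^{-1/2}$. There are at most $\gamma n$ of them. If $b$ is the unit vector in the direction of $v-v_0$, then
\[
|v-v_0|=v\cdot b\le|f_{E,\delta}(H)^{-1/2}v|\,|f_{E,\delta}(H)^{1/2}b|\le4\sqrt\delta .
\]
Hence $|(H-E)v_0|\le2\delta+20\sqrt\delta\le\eta$, and $|Rv_0|^2\le2\eta^2$.

Under $\mu_H$, the mean of $|y|^2$ is at most $2\sqrt\eta$ and the mean of each $|y_i|^2$ is at most $1/(n\sqrt\eta)$. By Markov's inequality and the Gaussian tail bound, the symmetric set
\[
\mathcal K=\Big\{y:\ |y|\le4\eta^{1/4},\ \sum_i|y_i|^4\le\frac{24}{\eta n},\ \max_i|y_i|\le\frac{\log n}{2\sqrt n}\Big\}
\]
has $\mu_H(\mathcal K)\ge\frac12$ for large $n$. Every $w\in v_0+\mathcal K$ satisfies $|w-v|\le r$ and $\|X_w\|_2^2=d\sum|w_i|^4\le M^2$. It follows that $v_0+\mathcal K\subset\wcal$ for large $n$. The standard shift formula for a Gaussian measure and a symmetric set gives
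\[
\mu_H(\wcal)\ge e^{-\frac d{2t}|Rv_0|^2}\int_{\mathcal K}\cosh\Big(\frac dtRv_0\cdot Ry\Big)\,d\mu_H(y)\ge\frac12e^{-d\sqrt\eta}.
\]

On the other hand, the density of $\mu_H$ at $w$ is at most
\[
\det R\cdot\Big(\frac d{2\pi t}\Big)^{d/2}e^{-\frac d{2t}|(H-E)w|^2}.
\]
The factor multiplying $\det R$ has expectation $p_w(Ew)$. Put $k(w)=e^{d(E^2/4-1/2)}p_w(Ew)$. Markov's inequality and Fubini's theorem yield
\begin{equation}\label{eqn:first}
\P(\mathcal G\text{ holds and a bad vector exists})\le2e^{3d\sqrt\eta}\int_\wcal k(w)\,dw .
\end{equation}

\emph{Step 2: coarse profiles.} We use a spectral form of the weak regularity lemma of \cite{FK}. Let $\rho=rt/M^2$. The operator $\scal$ has Hilbert--Schmidt norm at most $C$, so it has at most $C/\rho^2$ eigenvalues of modulus greater than $\rho/4$. By \eqref{eqn:smooth}, the corresponding normalized eigenvectors satisfy $\|U\|_\infty\le C/\rho$.

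Partition the $n$ indices according to the approximate values of the blocks of these eigenvectors. Let $P\colon\acal\to\acal$ average the blocks over each class. With a number $q$ of classes that is bounded independently of $n$, we can arrange that $\|\scal(1-P)\|\le\rho/2$. Then
\[
\bar\scal:=P\scal P\quad\text{satisfies}\quad\|\scal-\bar\scal\|\le\rho .
\]
The map $\bar\scal$ is admissible. Indeed, \eqref{eqn:gap} is inherited, and $\bar\scal$ arises from \eqref{eqn:S} on replacing $h_{ij}$ by $h_{i'j'}$, with $i',j'$ independent and uniform in the classes of $i,j$.

For $w\in\wcal$, add $t/2$ to $PX_w$ and round the entries to a grid of mesh $t/8$. This gives a symmetric $X'\in P\acal$ with $PX_w<X'\le PX_w+t$, which takes at most $(Cd/t)^{3q}=e^{o(n)}$ values. Let $X=X(w)=X'/\tau(X')$. Then
\begin{equation}\label{eqn:round}
|\tau(X')-1|\le4r,\quad\|X-PX_w\|_1\le5r,\quad\tau(X^{-1}X_w)\le1+4r .
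\end{equation}
By the choice of $\rho$ and monotonicity of $\tau\log$,
\[
\tau\log(\scal X_w+t)\ge\tau\log(\bar\scal X_w+t)-\rho M/t\ge\tau\log\bar\scal X-Cr .
\]
If $\Theta\in P\acal$ and $\|\Theta\|_\infty\le\Lambda$, then $P$ commutes with multiplication by $\Theta$ and $\Theta^T$ on either side. Hence, using \eqref{eqn:smooth} in the second inequality,
\[
\ecal_\scal(X_w,\Theta)\le\ecal_{\bar\scal}(PX_w,\Theta)+\Lambda^2M^2\rho\le\ecal_{\bar\scal}(X,\Theta)+C\Lambda^2r .
\]
For all such $\Theta$ and large $n$, Lemma~\ref{lem:density} therefore gives
\begin{equation}\label{eqn:k}
k(w)\le\Big(\frac d{2\pi e}\Big)^{d/2}\exp\Big(d\Big[-\frac12\tau\log\bar\scal X+\ecal_{\bar\scal}(X,\Theta)+C\Lambda^2r\Big]\Big).
\end{equation}

\emph{Step 3: integration.} Let $\nu_X$ be the centered Gaussian density with covariance $X/d$, so that
\[
\nu_X(w)=\Big(\frac d{2\pi}\Big)^{d/2}\exp\Big(-\frac d2\tau\log X-\frac d2\tau(X^{-1}X_w)\Big).
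\]
Suppose first that $\|X(w)-I\|_1\ge\epsilon_1$. Lemma~\ref{lem:ineq}, applied to $\bar\scal$, supplies $\Theta\in P\acal$. By \eqref{eqn:round} and \eqref{eqn:k},
\[
k(w)\le\nu_{X(w)}(w)\,e^{d(-a+C\Lambda^2r)} .
\]
Only $e^{o(n)}$ densities $\nu_X$ occur, and each has integral one.

Suppose next that $\|X(w)-I\|_1<\epsilon_1$. Then $\|\bar\scal X-I\|_\infty\le2C_0\epsilon_1\le\frac14$. Take $\Theta=\frac E2I$, for which $\ecal_{\bar\scal}(X,\Theta)=\frac{E^2}4\big((X,\bar\scal X)-1\big)$. The first two terms in the exponent of \eqref{eqn:k} add up to at most $4C_0\epsilon_1=c_*\epsilon^2/2$. Hence
\[
k(w)\le\nu_I(w)\,e^{d(c_*\epsilon^2/2+C\Lambda^2r)} .
\]
L\'evy's inequality gives $\int_\wcal\nu_I\le2e^{-c_*\epsilon^2d}$.

Combining the two cases, $\int_\wcal k\le e^{d(-a+C\Lambda^2r+o(1))}$. None of $a,\Lambda,C$ depends on $K$ or $\eta$. So we can choose $\eta$, independently of $K$, such that \eqref{eqn:first} is at most $e^{-ad/2}$ for large $n$.
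\end{proof}

\section{Proof of main theorems}\label{sec:main}

\subsection{Reduction to bounded entries}

Under (W2) alone, the large entries of $H$ need not form a matrix of small norm. Up to a small error, however, they form a matrix of small rank, and its range can be made independent of the bounded part.

\begin{lem}\label{lem:decomp}
Assume \textup{(W1)} and \textup{(W2)}, and let $\delta\in(0,1)$. There is $K$ such that for every $\gamma>0$ one can construct, on an enlarged probability space, a $K$-bounded matrix $\tilde H$ and a random subspace $V$ independent of $\tilde H$ with the following properties.
\begin{itemize}
\item[(i)] $\E|\tilde h_{ij}|^2\le C_0/n$ and $\E|h_{ij}-\tilde h_{ij}|^2\le\delta^2/n$.
\item[(ii)] It is exponentially likely that $\dim V\le\gamma n$ and $H=\tilde H+D+D'$, where $D,D'$ are self-adjoint, $\|D\|\le2\delta$, and $D'$ has range in $V$.
\end{itemize}
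\end{lem}

\begin{proof}
We work independently for each $i\le j$. Put $x=\sqrt nh_{ij}$ and $\vartheta(s)^2=\sup_{n,i,j}\E|x|^21_{|x|>s}$, so that $\vartheta(s)\to0$. Let $K_1\le K_2$ be large. Set $\hat x=x$ if $|x|\le K_2$. Otherwise let $\hat x$ be a fresh sample from the law of $x$ conditioned on $|x|\le K_2$. Then $\hat x$ is independent of $z=x1_{|x|>K_2}$.

Let $y$ be $\hat x1_{|\hat x|\le K_1}$ minus its mean. Then $\|x-y\|_{L^2}\le2\vartheta(K_1)$, whatever $K_2$ is. Given a small $\theta>0$, choose $K_1$ so that $\vartheta(K_1)\le\theta$ and $|\E|x|^2-\E|y|^2|\le\theta$. Define
\[
\sqrt n\,\tilde h_{ij}=\sqrt{1-\theta}\,y\pm\varsigma
\]
with an independent fair sign. Here $\varsigma^2\in[0,2\theta]$ is chosen to make $\E|\tilde h_{ij}|^2=(1-\theta)s_{ij}+\theta/n$. The matrix $\tilde H$ is $K$-bounded with $K=\max(2K_1+2,1/\theta)$, and $n\E|h_{ij}-\tilde h_{ij}|^2\le C\theta$.

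Let $T$ be the self-adjoint matrix with entries $(z-\E z)/\sqrt n$. It is independent of $\tilde H$. The entries of $H-\tilde H-T$ are independent, centered and $O(n^{-1/2})$, with variances at most $C\theta/n$. For small $\theta=\theta(\delta,C_0)$, property (i) holds, and Theorem~\ref{theo:norm} makes $\|H-\tilde H-T\|\le\delta$ exponentially likely. This fixes $K$.

Let $V$ be the span of the eigenvectors of $T$ with eigenvalues outside $[-\delta,\delta]$. If $K_2$ is large, then
\[
\E\dim V\le\delta^{-2}\,\E\tr T^2\le\delta^{-2}\vartheta(K_2)^2n\le\gamma n/2 .
\]
Changing one row and the corresponding column of $T$ changes $\dim V$ by at most $4$, by interlacing. The bounded differences inequality, applied to the $n$ rows of the upper triangle, shows that $\dim V\le\gamma n$ is exponentially likely. Take for $D'$ the part of $T$ acting on $V$.
\end{proof}

Since $\delta$ and $\gamma$ are arbitrary, Lemmas~\ref{lem:spectral} and~\ref{lem:decomp}, interlacing and the Borel--Cantelli lemma recover the semicircle law. That is, under (W1) and (W2) the empirical spectral distribution of $H$ converges almost surely to $\msc$.

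\begin{proof}[Proof of Theorem~\ref{theo:conc}]
Assume (W3), and let $\delta_0=\delta(\epsilon,C_0,\kappa/2)$ be given by Proposition~\ref{prop:bounded}. Let $\delta>0$ be small, and take $K$ from Lemma~\ref{lem:decomp}. By (i), the second moments of $\tilde H$ and $H$ differ entrywise by $O(\delta/n)$. So $\tilde H$ satisfies (W3) with $\kappa/2$.

Fix a finite $\delta$-net of energies $E\in[-2,2]$. Choose $\gamma$ by applying Lemma~\ref{lem:spectral} to the functions $f_{E,\delta}$, and construct $\tilde H$ and $V$ with this $\gamma$. Conditioning on $V$ and using \eqref{eqn:sc}, we see that it is exponentially likely that
\[
|f_{E,\delta}(\tilde H)^{1/2}b|^2\ge c\delta^{-1/2}|b|^2\quad\text{for all $b\in V$ and all $E$ in the net.}
\]

Suppose that this event and the one in (ii) hold, and let $v\in Q_\delta(H)$. For some $E$ in the net,
\[
(\tilde H-E)v=b+e,\qquad b=-D'v\in V,\quad|e|\le4\delta .
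\]
Apply $f_{E,\delta}(\tilde H)^{1/2}$. The image of the left side has norm at most $1$, and the image of $e$ has norm at most $4$. Therefore $|b|\le C\delta^{1/4}$. If $\delta$ was chosen small enough, then $Q_\delta(H)\subset Q_{\delta_0}(\tilde H)$, and Proposition~\ref{prop:bounded} gives the concentration inequality.

Conversely, suppose that (W3) fails. Along a subsequence, $\scal$ then has a symmetric eigenvector $U$ with $\tau(U)=0$ and $\|U\|_2=1$ whose eigenvalue $\mu_n$ tends to some $\varsigma\in\{1,-1\}$. By \eqref{eqn:smooth}, $\|U\|_\infty\le B:=4C_0$ for large $n$. As operators on $\R^d$, we have $\E H^2=I$ and $\E HUH=\scal U$. Hence
\[
\E\|HU-\varsigma UH\|_{\mathrm{HS}}^2=2d(1-\varsigma\mu_n)=o(d).
\]
Fix any $\delta>0$. By the semicircle law, the spectral subspace of $H$ for $[-\delta/4,\delta/4]$ has dimension of order $d$. With probability tending to one it therefore contains a unit vector $v$ with $|(HU-\varsigma UH)v|\le\delta/4$.

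Put $s=1/(2B)$ and $v'=(v+sUv)/|v+sUv|$. Both $v$ and $v'$ belong to $Q_\delta(H)$. If $|v\cdot Uv|\le s/8$ and $|Uv|^2\ge\frac12$, then
\[
v'\cdot Uv'\ge\tfrac49\big(v\cdot Uv+\tfrac32s|Uv|^2\big)>s/8 .
\]
The functions $w\cdot Uw$ and $|Uw|^2$ are $2B^2$-Lipschitz on $\mathbb S$, with means $0$ and $1$. We have shown that one of them deviates from its mean by more than $s/8$ somewhere on $Q_\delta(H)$. Since $\delta$ was arbitrary, the concentration property fails.
\end{proof}

\subsection{Computations on the sphere}

Theorem~\ref{theo:conc} and the Borel--Cantelli lemma have the following consequence. If $F_N$ are deterministic and uniformly Lipschitz, then almost surely
\begin{equation}\label{eqn:BC}
F_N(v_N)-\bar F_N\to0\quad\text{for every Wigner induced sequence }\psi_{v_N}.
\end{equation}
We will use \eqref{eqn:BC} for countably many sequences $F_N$.

The number of nodal domains is not a Lipschitz function, so we derive its asymptotics from the local limit. This route goes back to \cite{NS1,Bo,I}. We need the following fact.

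\begin{lem}\label{lem:wave}
Almost surely, the real random wave $\bb$ has no singular zero, and each of its nodal domains of finite area is bounded.
\end{lem}

\begin{proof}
In this proof constants may be random. Stationarity and the Borel--Cantelli lemma give $\|\bb\|_{C^2(B(y,1))}\le C(1+|y|)$. Following an idea from \cite{NS2}, note that $(\bb,\nabla\bb)(y)$ is a nondegenerate Gaussian vector in $\R^3$. Hence
\[
\int_{\R^2}(|\bb|+|\nabla\bb|)^{-5/2}(1+|y|)^{-3}\,dy
\]
has finite expectation. If $|\bb|+|\nabla\bb|\le s\le1$ at $y$, then it is at most $2s$ on a disc of radius $cs/(1+|y|)$. That disc contributes at least $cs^{-1/2}(1+|y|)^{-5}$ to the integral. Therefore
\begin{equation}\label{eqn:lower}
|\bb(y)|+|\nabla\bb(y)|\ge c(1+|y|)^{-10}.
\end{equation}

Let $\Omega$ be a nodal domain of finite area on which, say, $\bb>0$, and put $f=\bb1_\Omega$. Since $\Delta\bb=-\bb$, the function $f(y)e^s$ is subharmonic on $\R^3$. For large $|y|$ this gives
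\[
f(y)\le C|\Omega\cap B(y,1)|\sup_{B(y,1)}f\le\tfrac12\sup_{B(y,1)}f .
\]
Iterating, $f(y)\le C(1+|y|)2^{-|y|}$. At a distant point $y\in\Omega$, \eqref{eqn:lower} then forces $|\nabla\bb(y)|\ge c|y|^{-10}$. Moving a distance $c'|y|^{-11}$ in the direction of the gradient, we stay in $\Omega$ and reach a point where $f\ge c''|y|^{-21}$. This contradicts the exponential decay, so $\Omega$ is bounded.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:sphere}]
(a) Let $\Pi_N$ be the projection onto $\hcal_N$. The function $v\mapsto\langle A\psi_v,\psi_v\rangle$ is $2\|A\|$-Lipschitz. Its mean is $n^{-1}\tr(\Pi_NA\Pi_N)$, which tends to $\omega(A)$ by the local Weyl law on the sphere \cite{Z92}. Apply \eqref{eqn:BC} to its real and imaginary parts, for a countable set of operators whose principal symbols are dense in $C(S^*S^2)$. The bound $\limsup_N\|\Pi_NA\Pi_N\|\le\sup|\sigma_A|$ extends the conclusion to all $A$.

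By the semicircle law, there are almost surely $\delta_N\to0$ such that all but $o(n)$ of the $u_{N,k}$ lie in $Q_{\delta_N}(H_N)$. Applying (a) to the worst of these in each degree gives $\mathcal V_N(A)\to0$.

(b) Let $\chi$ be a bounded probability density with respect to Haar probability measure on $SO(3)$. Fix $y_1,\dots,y_p\in\R^2$ and a bounded Lipschitz function $\Phi$ on $\F^p$, and put
\[
F_N(v)=\int\Phi\big(\psi_v^g(y_1),\dots,\psi_v^g(y_p)\big)\chi(g)\,dg .
\]
For every $y$ we have $\int|\psi_v^g(y)|^2dg=|v|^2$, so the $F_N$ are uniformly Lipschitz.

If $v$ is uniform on $\mathbb S$, then the law of $\psi_v^g$ does not depend on $g$. Up to a scalar factor tending to $1$ in probability, $\psi_v^g$ is a Gaussian field. By the addition theorem its covariance is $P_N(\cos\theta_N)$, where $P_N$ is the Legendre polynomial and $N\theta_N\to|y-y'|$. This tends to $J_0(|y-y'|)$ by the Mehler--Heine formula. Hence $\bar F_N\to\E\Phi(\bb(y_1),\dots,\bb(y_p))$.

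Apply \eqref{eqn:BC} with rational points $y_j$, a countable convergence determining family of functions $\Phi$, and a countable $L^1$-dense family of bounded densities $\chi$. This gives convergence of the finite dimensional distributions at rational points.

On each disc, $\psi_N^g$ solves an elliptic equation whose coefficients converge smoothly to those of $\Delta+1$. Interior estimates give $\int\|\psi_N^g\|^2_{C^j(B(0,s))}dg\le C_{j,s}$ for large $N$, so the laws are tight in $C^\infty(\R^2)$. This proves (b) for our family of densities, and approximation in $L^1$ proves it for all densities.

(c) Let $f_N=\Re\psi_N$. By (b), for Haar distributed $g$ the field $f_N^g$ converges in law to a positive multiple of the real wave, which we now denote by $\bb$. Let $\Omega_N(g)$ be the nodal domain of $f_N$ containing $go$. The number of nodal domains of $f_N$, divided by $N^2$, equals
\begin{equation}\label{eqn:count}
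4\pi\int\frac{dg}{N^2|\Omega_N(g)|}.
\end{equation}
The integrand is uniformly bounded, by the Faber--Krahn inequality.

By Skorokhod's theorem we may couple the rotations so that the convergence to $\bb$ holds almost surely, locally uniformly. Let $\Omega$ be the nodal domain of $\bb$ containing $0$, and suppose that $\bb>0$ on it. On each compact connected subset of $\Omega$ containing $0$, the function $f_N^g$ is eventually positive. So $\liminf N^2|\Omega_N(g)|\ge|\Omega|$.

If $|\Omega|<\infty$, then $\Omega$ is bounded and has regular boundary, by Lemma~\ref{lem:wave}. For small $s>0$, the function $\bb$ is negative on the compact set of points at distance $s$ from $\Omega$, and eventually so is $f_N^g$. Letting $s\to0$ gives $\limsup N^2|\Omega_N(g)|\le|\Omega|$.

By bounded convergence, \eqref{eqn:count} tends to $4\pi\E|\Omega|^{-1}$. The same argument applies to uniformly random real harmonics, with L\'evy's inequality in place of Theorem~\ref{theo:conc}. The limit is therefore $a_{\mathrm{NS}}$.
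\end{proof}

\subsection{Outliers and the sixth moment}

It remains to decide when eigenvalues can stay away from $[-2,2]$. We use truncation arguments of the kind introduced by Bai and Yin \cite{BaY}.

\begin{proof}[Proof of Theorem~\ref{theo:six}]
(i) It suffices to show that $\limsup\|H_N\|\le2$ almost surely. Write $H_N=H'+H''$, where $H''$ keeps the entries of modulus greater than $n^{-1/20}$. Each entry of $H''$ is nonzero with probability $O(n^{-2.7})$. The probability that some row of $H''$ has two nonzero entries is thus $O(n^{-2.4})$, which is summable. So eventually $\|H''\|\le\max|h_{ij}|$. This maximum tends to zero almost surely, because
\[
\sum_nn^2\,\P(\zeta>s\sqrt n)<\infty\quad\text{for every }s>0 .
\]
The entries of $\E H'=-\E H''$ are $O(n^{-11/4})$, so $\|\E H'\|\to0$. Finally, Theorem~\ref{theo:norm} and the Borel--Cantelli lemma give $\limsup\|H'-\E H'\|\le2$.

(ii) Note that $\E\zeta^2=1$. Let $p$ be the largest element of $\{2,3,4\}$ with $\E\zeta^p<\infty$. Then $\E\zeta^{3p/2}=\infty$. Put $b=n^{2/p}\ge\sqrt n$ and $x_{ij}=\sqrt nh_{ij}$.

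With probability tending to one, all $|x_{ij}|$ are at most $b$. The truncated variables $x_{ij}1_{|x_{ij}|\le b}$ have means $O(b/n^2)$ and fourth moments $O(b^4/n^2)$. Lata\l a's inequality, applied to the centered triangular parts, gives a constant $B$ such that
\[
\P(\sqrt n\|H_N\|\le Bb)\ge\tfrac12\quad\text{for large }n .
\]

For $i<j$, let $H^{ij}$ be $H_N$ with the entries $h_{ij},h_{ji}$ set to zero. It is independent of $h_{ij}$, and $\|H^{ij}\|\le2\|H_N\|$. The events
\[
\mathcal F_{ij}=\{\sqrt n\|H^{ij}\|\le2Bb,\ |x_{ij}|>20Bb\}
\]
are pairwise disjoint. By (W1) and the bound $s_{ij}\le C_0/n$, at least $cn^2$ pairs have $s_{ij}\ge1/(2n)$. Hence
\[
\P\Big(\bigcup_{i<j}\mathcal F_{ij}\Big)\ge\frac c2\,n^2\,\P(\zeta>30Bn^{2/p}).
\]
The sum of these bounds over $n=2N+1$ diverges, since $\E\zeta^{3p/2}=\infty$. By independence, almost surely some $\mathcal F_{ij}$ occurs for infinitely many $N$.

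On $\mathcal F_{ij}$ the largest eigenvalue of $H_N$ exceeds $9\|H^{ij}\|$. The eigenvalue equation shows that a corresponding unit eigenvector $v_N$ has norm at most $\frac19$ outside the coordinates $i,j$. So $\max_\alpha|v_N(\alpha)|^2\ge\frac13$ for infinitely many $N$.

Let $L_z$ be the angular momentum operator, so that $L_zY_N^\alpha=\alpha Y_N^\alpha$. Consider the powers of $A=L_z(1-\Delta)^{-1/2}\in\Psi^0(S^2)$. The local Weyl law gives $\omega(A^j)=\frac12\int_{-1}^1s^j\,ds$. If the basis were QUE, the probability measures $\sum_\alpha|v_N(\alpha)|^2\delta_{\alpha/N}$ would converge in moments, hence weakly, to the uniform measure on $[-1,1]$. Their largest atoms would then tend to zero, which is a contradiction.
\end{proof}

\end{document}
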